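# The exact asymptotic error of finite-dimensional methods for pseudomonotone equilibrium problems in a real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity methods for pseudomonotone equilibrium problems converge strongly when their infinite-dimensional subproblems are solved exactly. We determine what remains possible for a method that sees the bifunction only on adaptively chosen finite-dimensional subspaces, with no estimate of the discretization error. Let $C$ be a bounded closed convex set in a separable Hilbert space. Over the solvable pseudomonotone Lipschitz-type problems on $C$, under standard convexity and continuity assumptions, the least asymptotic distance to the solution set that such a method can guarantee is exactly half the Hausdorff measure of noncompactness of $C$. The lower bound already holds for convex quadratic problems with a unique solution. If $C$ is not compact, then for every such method, even one using random bits, some problem of this kind makes strong convergence to the solution an event of probability zero. Without uniqueness, the same holds for weak convergence. Two successive limits recover the viscosity solution, and one limit suffices if the optimal values of the proximal subproblems are supplied.

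**Keywords:** equilibrium problem; strong convergence; viscosity method; discretization; measure of noncompactness; solvability complexity index

**Mathematics Subject Classification:** 47H05, 47H08, 47J25, 65J20

## 1. Introduction

Throughout, $\mathcal H$ is a separable, infinite-dimensional real Hilbert space, and $C\subset\mathcal H$ is nonempty, bounded, closed and convex. Let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(v,v)=0$ for $v\in C$. The *equilibrium problem* [7] is
$$\text{find } u^*\in C \text{ with } f(u^*,v)\ge0\quad\forall v\in C. \tag{EP}$$
Its solution set is denoted by $S_f$. Let $\mathcal P(C)$ be the class of bifunctions with $S_f\ne\emptyset$ that satisfy the following conditions.

**(a1)** Pseudomonotonicity: $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in C$.

**(a2)** The Lipschitz-type condition [13]: there are $c_1,c_2>0$ such that
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2\quad\forall u,v,w\in C.$$

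**(a3)** $\limsup_{s\downarrow0}f(u+s(v-u),v)\le f(u,v)$ for $u,v\in C$.

**(a4)** Each $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

It is customary to assume, in place of (a3), that $f(\cdot,v)$ is weakly sequentially upper semicontinuous. All our counterexamples have this stronger property.

Tran et al. [19] extended the extragradient method to (EP). In infinite dimensions, methods of proximal type may converge only weakly [9], and much work has gone into restoring strong convergence. Hieu [11] used Halpern's anchoring for this purpose. Combining the viscosity step of Moudafi [14] with the half-space step of Censor et al. [8], ur Rehman, Kumam and Sitthithakerngkiet [17] studied
$$\begin{cases}v_n=\arg\min_{v\in C}\{\rho f(u_n,v)+\frac12\|u_n-v\|^2\},\\ \bar v_n=\arg\min_{v\in \mathcal H_n}\{\rho f(v_n,v)+\frac12\|u_n-v\|^2\},\\ u_{n+1}=\chi_ng(u_n)+(1-\chi_n)\bar v_n.\end{cases}\tag{1.1}$$
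Here $g$ is a contraction and $\mathcal H_n\supset C$ is a half-space. Their theorem gives strong convergence to the *viscosity solution*, the fixed point of $P_{S_f}\circ g$. Schemes of this type continue to appear; see, for instance, [20].

The experiments in [17] include problems on balls of $L^2([0,1])$ and $\ell^2$. In such spaces a computation must in general replace the subproblems in (1.1) by finite-dimensional ones. This leads to our question. **Can the subspaces and parameters be chosen so that strong convergence survives, for (1.1) or for any other method?**

Let $\mu(C)$ be the Hausdorff measure of noncompactness of $C$. For deterministic methods that see $f$ only on finite-dimensional subspaces, we prove that
$$\min_{\text{methods}}\ \sup_{f\in\mathcal P(C)}\ \limsup_{n\to\infty}\ \operatorname{dist}(u_n,S_f)=\frac{\mu(C)}2. \tag{1.2}$$
Thus the distance can be driven to zero for all problems if and only if $C$ is compact. The limit in (1.2) is taken for each fixed $f$, so the formula concerns convergence itself and not its rate. We also treat randomized methods and weak convergence, and we identify additional information that restores strong convergence.

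Several earlier results are related. Seidman [18] showed that least-squares projection can diverge for ill-posed linear equations, which rules out one particular method. Bakushinskii [2] showed that such equations cannot be regularized from a single noisy datum of unknown accuracy. With known error levels, convergent regularizations of monotone problems exist [1]. Computable rates are unavailable for Browder and Halpern iterations [12, 16], although these iterations converge.

The closest work is the theory of the solvability complexity index, due to Hansen [10] and Ben-Artzi et al. [4], which counts the limits that a computation needs. It is shown in [4] that solving a general invertible system on $\ell^2$ from its matrix entries takes two limits. That does not decide the monotone case, since Galerkin's method converges for positive invertible operators. Our lower bounds use the adversary principle of [4, 15]: wait until the method commits itself, then change the data that it has not seen. To our knowledge, the impossibility results for monotone problems and the formula (1.2) are new.

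Section 2 collects four lemmas. Section 3 gives the optimal method and the lower bounds. Section 4 applies them to variational inequalities, fixed point problems, minimization and the scheme (1.1). Section 5 gives examples.

## 2. Background

Fix an orthonormal basis $(e_k)$ of $\mathcal H$ and a dense sequence $(y_j)$ in $C$. Let $\Pi_N$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_N\}$, and put $Q_N=I-\Pi_N$ and $Q_0=I$. The metric projection onto a closed convex set $K$ is $P_K$.

The number $\mu(C)$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ cover $C$; see [3]. It vanishes exactly when $C$ is compact. The first two lemmas are standard.

**Lemma 2.1.** *If $x_n\in C$ and $x_n\rightharpoonup x$, then $\limsup\|x_n-x\|\le\mu(C)$. Some such sequence satisfies $\|x_n-x\|\to\mu(C)$.*

*Proof.* Cover $C$ by finitely many balls of radius $r$. A subsequence realizing the upper limit lies in one of them, say with center $y$. Along it,
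$$r^2\ge\|x_n-y\|^2=\|x_n-x\|^2+\|x-y\|^2+o(1).$$
This proves the first assertion.

Since $\Pi_NC$ is totally bounded, $\sup_{x\in C}\|Q_Nx\|\ge\mu(C)$. Choose $x_N\in C$ with $\|Q_Nx_N\|\ge\mu(C)-1/N$, and pass to a subsequence with weak limit $x$. Then $\|x_N-x\|\ge\|Q_Nx_N\|-\|Q_Nx\|\ge\mu(C)-o(1)$. ∎

**Lemma 2.2.** *Let $K_1\supset K_2\supset\cdots$ be closed convex sets with nonempty intersection $K$. Let $g$ be a contraction with constant $\xi<1$. Then the fixed points $p_n$ of $P_{K_n}\circ g$ converge strongly to the fixed point $p$ of $P_K\circ g$.*

*Proof.* Fix $x$. The distances $d_n=\operatorname{dist}(x,K_n)$ increase and are at most $\operatorname{dist}(x,K)$. For $m>n$ we have $\|P_{K_m}x-P_{K_n}x\|^2\le d_m^2-d_n^2$. Hence $P_{K_n}x$ converges, and its limit must be $P_Kx$. Finally, $(1-\xi)\|p_n-p\|\le\|P_{K_n}g(p)-P_Kg(p)\|$. ∎

The next lemma is a countable form of Minty's lemma; compare [6].

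**Lemma 2.3.** *For $f\in\mathcal P(C)$, put*
$$M_n=\{x\in C:\ f(y_i,x)\le1/n\ \text{ for } i=1,\dots,n\}.$$
*These sets are closed, convex and decreasing, and $\bigcap_nM_n=S_f$. Each $M_n$ is a neighborhood of $S_f$ relative to $C$. The points $y_j$ that belong to $M_n$ are dense in $M_n$.*

*Proof.* By (a4), each $f(u,\cdot)$ is finite, convex and lower semicontinuous on $\mathcal H$, hence continuous. By (a1), every $a\in S_f$ satisfies $f(y_i,a)\le0$. For $x\in M_n$ and $0<s\le1$, the point $(1-s)x+sa$ therefore satisfies the inequalities defining $M_n$ strictly. This gives all assertions except $\bigcap M_n\subset S_f$.

Let $x\in\bigcap M_n$, so that $f(y_i,x)\le0$ for all $i$. For $y\in C$, condition (a2) gives
$$f(y,x)\le f(y,y_i)+c_1\|y-y_i\|^2+c_2\|y_i-x\|^2.$$
Letting $y_i\to y$, we obtain $f(y,x)\le c_2\|y-x\|^2$. Apply this at $y^s=x+s(y-x)$. By convexity,
$$0=f(y^s,y^s)\le sf(y^s,y)+c_2s^2\|y-x\|^2.$$
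Divide by $s$ and use (a3) to get $f(x,y)\ge0$. ∎

We now define a map that halves the last part of a vector. Let $r>0$ and $w\in\mathcal H$. If $\|w\|\le r$, put $N(w)=0$ and $\tau(w)=w$. Otherwise, let $N=N(w)\geq1$ be the least integer with $\|Q_Nw\|\le r$, and put
$$\tau(w)=Q_Nw+s\langle w,e_N\rangle e_N,$$
where $s\in[0,1]$ is chosen so that $\|\tau(w)\|=r$. Define
$$\Phi_r(w)=w-\tfrac12\tau(w),\qquad \Phi_0(w)=w.$$

**Lemma 2.4.** *If $w_n\rightharpoonup u$ and $\limsup\|w_n-u\|\le r$, then $\limsup\|\Phi_r(w_n)-u\|\le r/2$.*

*Proof.* We may assume $r>0$. Pass to a subsequence realizing the last upper limit, along which $\tau_n=\tau(w_n)\rightharpoonup\tau$ and $N(w_n)$ is either bounded or tends to infinity. We claim that $w_n-\tau_n\to u-\tau$ strongly.

If $N(w_n)$ is bounded, the vectors $w_n-\tau_n$ lie in one finite-dimensional subspace, and the claim follows. If $N(w_n)\to\infty$, then $\tau=0$, and for large $n$ we have $\|\tau_n\|=r$ and $\langle w_n,\tau_n\rangle\ge r^2$. Hence
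$$\|w_n-\tau_n-u\|^2=\|w_n-u\|^2-2\langle w_n,\tau_n\rangle+r^2+o(1)\le o(1).$$

The claim gives $\Phi_r(w_n)-u=\frac12\tau_n-\tau+o(1)$. The squared norm of this vector is
$$\tfrac14\|\tau_n\|^2-\langle\tau_n,\tau\rangle+\|\tau\|^2+o(1)\le \tfrac14r^2+o(1).\qquad∎$$

## 3. Main results

**Definition 3.1.** At step $n$, a *finite-dimensional method* chooses a finite-dimensional subspace $E_n\subset\mathcal H$, receives the restriction of $f$ to $E_n\times E_n$, and outputs a point $u_n\in\mathcal H$. Its choices may depend in any way on $C$ and on the restrictions received so far, but not otherwise on $f$. A *randomized* method also tosses a fair coin at the start of each step. A *value method* is a deterministic method that uses only one value of $f$ at each step.

Methods are deterministic unless stated otherwise. No computability or continuity is required of them. A procedure that makes finitely many requests and tosses between consecutive outputs is covered by repeating its latest output. This changes neither convergence nor upper limits.

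The lower bounds use the class $\mathcal Q(C)$ of bifunctions
$$f(u,v)=\langle Au-b,v-u\rangle,$$
where $A$ is self-adjoint and positive semidefinite, $\operatorname{tr}A\le1$, and $b\in A(C)$. They are monotone and jointly weakly sequentially continuous. They satisfy (a2) on all of $\mathcal H$ with $c_1=c_2=\frac12$. If $b=Aa$ with $a\in C$, then $f(u,a)=-\langle A(u-a),u-a\rangle$. Therefore
$$S_f=\{u\in C:Au=b\},\tag{3.1}$$
and $\mathcal Q(C)\subset\mathcal P(C)$. Let $\mathcal Q_+(C)$ be the subclass with $A$ injective. Its problems have a unique solution $u^*$.

---

**Algorithm 1** (A method with optimal asymptotic error)

**Step 0:** Set $n=1$.

**Step 1:** Let $w_n$ be the first point $y_j$ that satisfies $\max_{i\le n}f(y_i,y_j)\le1/n$.

**Step 2:** Output $u_n=P_C\Phi_{\mu(C)}(w_n)$. Increase $n$ by one and return to Step 1.

---

**Remark 3.1.** For $f\in\mathcal P(C)$, Lemma 2.3 shows that Step 1 ends after finitely many evaluations. So Algorithm 1 is a value method. Every weak cluster point of $(w_n)$ lies in every $M_n$, hence in $S_f$. In particular, $w_n\rightharpoonup u^*$ when the solution is unique. The search in Step 1 is not meant to be efficient.

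**Theorem 3.1.**

(i) *For every $f\in\mathcal P(C)$, Algorithm 1 satisfies $\limsup\operatorname{dist}(u_n,S_f)\le\mu(C)/2$.*

(ii) *For every deterministic finite-dimensional method and every $\eta\in(0,1)$, there is $f\in\mathcal Q_+(C)$ such that*
$$\limsup_{n\to\infty}\|u_n-u^*\|\ge(1-\eta)\frac{\mu(C)}2.$$

*In particular, (1.2) holds.*

*Proof of* (i). Every subsequence of $(w_n)$ has a further subsequence that converges weakly to some $u\in S_f$. Along it, Lemmas 2.1 and 2.4 give $\limsup\|\Phi_{\mu(C)}(w_n)-u\|\le\mu(C)/2$. Applying $P_C$ does not increase the distance to $u$. ∎

For (ii) and the later lower bounds we use one construction. Assume $\mu=\mu(C)>0$. By Lemma 2.1, after a translation there are $x_m\in C$ with
$$x_m\rightharpoonup0,\qquad\|x_m\|\to\mu.$$
In particular $0\in C$. The translation is harmless, since its vector can be added to every requested subspace.

Fix $\eta\in(0,1)$ and put $s_k=2^{-k}\eta$. A *list* consists of linearly independent vectors $z_1,z_2,\dots$ with dense span, *heights* $t_k\in[0,1]$, and a partially defined map $c$ on the indices. Write $V_m=\operatorname{span}\{z_1,\dots,z_m\}$, and let $(\hat z_k)$ be the Gram–Schmidt orthonormalization of $(z_k)$. We require the following.

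**(L1)** $\|z_k-\mu\hat z_k\|\le2^{-k-1}\mu$.

**(L2)** Either $t_k=0$, and $k$ is called a *filler*, or $t_k>0$ and $z_k\in C$, and $k$ is called *active*.

**(L3)** If $c(k)$ is defined, then $k$ is active, $c(k)>k$, and $t_{c(k)}=s_k$. We say that $c(k)$ *cancels* $k$.

A finite initial part of a list can be prolonged in two ways. By appending orthogonal fillers of norm $\mu$, we can make its span contain any given finite-dimensional subspace. We can also append an active vector $x_m$. Indeed, the projection of $x_m$ onto the current span tends to zero, so (L1) holds for large $m$. This is the selection idea of Bessaga and Pełczyński [5].

By (L1), the operator $W$ defined by $W\hat z_k=z_k/\mu$ satisfies $\|W-I\|\le\frac12$. Hence $(z_k)$ is a Riesz basis, and its coordinate functionals satisfy $\|z_k^*\|\le2/\mu$. Put
$$\ell_k=\begin{cases}z_k^*+\dfrac{t_k}{s_k}\,z^*_{c(k)}&\text{if $k$ is cancelled},\\[2mm] z_k^*&\text{otherwise},\end{cases}\qquad L_k=\frac2\mu\Big(1+\frac{t_k}{s_k}\Big),\qquad\delta_k=\frac{2^{-k}}{L_k^2},$$
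and define
$$f(u,v)=\sum_{k}\delta_k\big(\ell_k(u)-t_k\big)\,\ell_k(v-u).\tag{3.2}$$
The weight $\delta_k$ does not depend on whether or when $k$ is cancelled.

**Lemma 3.1.** *For every list, the following hold.*

(i) *The restrictions of $f$ to $V_m\times V_m$ and of each $z_k^*$ to $V_m$ depend only on the first $m$ vectors, their heights, and the cancellations among them.*

(ii) *For active $k$, let $\theta_k\in\{0,1\}$ satisfy $\theta_k=1$ if $k$ is never cancelled, and $\theta_k+\theta_{c(k)}=1$ otherwise. Suppose that $a=\sum\theta_kt_kz_k$ converges to a point of $C$, as it does when $\sum\theta_kt_k\le1$. Then $f\in\mathcal Q(C)$, $a\in S_f$, and every $u\in S_f$ satisfies $\ell_k(u)=t_k$ for all $k$.*

(iii) *If, in addition, every chain $k,c(k),c(c(k)),\dots$ is finite, then $f\in\mathcal Q_+(C)$.*

*Proof.* Identify functionals with vectors. Since $\|\ell_k\|\le L_k$, the operator $A=\sum\delta_k\ell_k\otimes\ell_k$ is positive semidefinite with trace at most $1$. The series $b=\sum\delta_kt_k\ell_k$ converges absolutely, and $f(u,v)=\langle Au-b,v-u\rangle$.

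(i) On $V_m$, the functionals $z_k^*$ with $k\le m$ are the coordinates in the basis $z_1,\dots,z_m$, and those with $k>m$ vanish. So the terms of (3.2) with $k>m$ vanish on $V_m\times V_m$. A cancellation with $c(k)>m$ does not change $\ell_k$ on $V_m$.

(ii) The relations on $\theta_k$ and (L3) give $\ell_k(a)=t_k$ for every $k$, so $b=Aa$. By (3.1), each solution $u$ satisfies $\sum\delta_k\ell_k(u-a)^2=0$. If $\sum\theta_kt_k\le1$, then $a\in C$ because $C$ is closed, convex and contains $0$.

(iii) If $Au=0$, then $\ell_k(u)=0$ for every $k$. Backward induction along each chain gives $z_k^*(u)=0$ for every $k$, so $u=0$. ∎

Against a given method, we build a list in rounds. Round $n$ has three parts.

1. Append fillers until the span contains $e_n$ and every subspace that the method can request at step $n$. There are at most $2^n$ such subspaces, one for each outcome of the coins.
2. By Lemma 3.1(i), the answers at step $n$ are now fixed, whatever is appended later. So are the finitely many possible outputs $u_n$. Append fillers until the span contains them. This fixes the numbers $z_k^*(u_n)$.
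3. Append finitely many active vectors, according to a rule given in each proof.

The resulting vectors have dense span. By induction on $n$, the run of the method on the final bifunction (3.2) is the run simulated in these rounds.

*Proof of Theorem 3.1* (ii). There is nothing to prove if $\mu=0$. Otherwise put $t=1-\eta$. Begin with an active vector of height $t$, called a *decoy*.

At each round exactly one decoy $z_j$ is not yet cancelled. In round $n$, put
$$a_n=tz_j+\sum t_kz_k,$$
where the sum runs over the cancelling indices appended so far. If $\|u_n-a_n\|\le t\mu/2$, append an active vector that cancels $j$, followed by a new decoy of height $t$. Otherwise append nothing.

Cancelling vectors are never themselves cancelled, and their heights sum to at most $\eta$. By Lemma 3.1, the final bifunction belongs to $\mathcal Q_+(C)$.

**Case 1:** There are finitely many cancellations. Then $a_n=u^*$ for all large $n$, and the rule gives $\|u_n-u^*\|>t\mu/2$ for all large $n$.

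**Case 2:** There are infinitely many cancellations. Then $u^*=\sum t_kz_k$, summed over all cancelling indices. At the round $n$ in which the decoy $j$ is cancelled,
$$\|a_n-u^*\|\ge t\|z_j\|-2\mu\sum_{k\ge j}s_k.$$
The right side tends to $t\mu$ as $j\to\infty$. Since $\|u_n-a_n\|\le t\mu/2$ at these rounds, we obtain $\limsup\|u_n-u^*\|\ge t\mu/2$. ∎

**Remark 3.2.** Random bits do not improve the constant. If a randomized method outputs $u_n$, then $\bar u_n=\mathbb E\,P_Cu_n$ is the output of a deterministic method, which requests the sum of at most $2^n$ subspaces at step $n$. By the inequalities of Jensen and Fatou,
$$\mathbb E\limsup\|u_n-u^*\|\ge\limsup\|\bar u_n-u^*\|.$$

Convergence cannot even be guaranteed with positive probability.

**Theorem 3.2.** *Suppose that $C$ is not compact. For every randomized finite-dimensional method, the following hold.*

(i) *There is $f\in\mathcal Q_+(C)$ for which $u_n\to u^*$ has probability zero.*

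(ii) *There is $f\in\mathcal Q(C)$ for which weak convergence of $(u_n)$ to a point of $S_f$ has probability zero.*

*Proof.* Enumerate the finite strings of coin outcomes as $\sigma_1,\sigma_2,\dots$. Let $\mathbb P_i$ be the probability conditioned on the tosses beginning with $\sigma_i$. By Lévy's zero–one law, an event $B$ with $\mathbb P_i(B)\le\frac34$ for every $i$ has probability zero. We also use the inequality $\mathbb P_i(B_n\text{ infinitely often})\ge\limsup\mathbb P_i(B_n)$.

Take $\eta=\frac12$ and $\alpha_i=2^{-i-1}$. In round $i$ we start task $i$ by appending an active vector of height $\alpha_i$. The task is attended to in every later round.

(i) Let $j$ be the current decoy of task $i$. If
$$\mathbb P_i\big(z_j^*(u_n)\ge\alpha_i/2\big)\ge\tfrac12,$$
cancel $j$ and append a new decoy of height $\alpha_i$ for this task. Each task has at most one decoy that is never cancelled. Thus $\sum\theta_kt_k\le\sum\alpha_i+\eta=1$, and $f\in\mathcal Q_+(C)$.

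If task $i$ has a last decoy $j$, then $z_j^*(u^*)=\alpha_i$, while $\mathbb P_i(z_j^*(u_n)<\alpha_i/2)>\frac12$ for all large $n$. Otherwise each of its decoys $j$ satisfies $z_j^*(u^*)=0$, and the displayed test succeeds at infinitely many rounds. In both cases, since $\|z_j^*\|\le2/\mu$,
$$\mathbb P_i\big(\|u_n-u^*\|\ge\alpha_i\mu/4\big)\ge\tfrac12\quad\text{for infinitely many }n.$$
Hence $\mathbb P_i(u_n\to u^*)\le\frac12$ for every $i$, which proves (i).

(ii) Now task $i$ builds a single chain $j,c(j),c(c(j)),\dots$, starting from its first index $j$. Its *target* is $\alpha_i$ if the chain so far contains an even number of cancellations, and $0$ otherwise. If
$$\mathbb P_i\big(|z_j^*(u_n)-\text{target}|\le\alpha_i/4\big)\ge\tfrac34,$$
cancel the last member of the chain. All heights together sum to at most $1$. Choosing $\theta_k$ alternately along each chain, we get $f\in\mathcal Q(C)$ from Lemma 3.1(ii).

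**Case 1:** The chain of task $i$ is finite. The equations $\ell_k(u)=t_k$ along it force $z_j^*(u)$ to equal the final target for every $u\in S_f$. With $\mathbb P_i$-probability at least $\frac14$, the number $z_j^*(u_n)$ differs from this target by more than $\alpha_i/4$ infinitely often.

**Case 2:** The chain is infinite. Each of the events "$z_j^*(u_n)\ge3\alpha_i/4$ infinitely often" and "$z_j^*(u_n)\le\alpha_i/4$ infinitely often" has $\mathbb P_i$-probability at least $\frac34$. With $\mathbb P_i$-probability at least $\frac12$ both occur, and then $(u_n)$ has no weak limit.

In either case, weak convergence to a solution has $\mathbb P_i$-probability at most $\frac34$. This proves (ii). ∎

**Remark 3.3.** Formula (3.1) remains true when $C$ is replaced by any larger closed convex set. The lower bounds therefore hold for such sets too. On the whole space $\mathcal H$, no finite asymptotic error can be guaranteed.

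The next two theorems show what restores strong convergence. For fixed $\rho>0$, write
$$\psi(x,u)=\min_{v\in C}\Big\{\rho f(x,v)+\tfrac12\|u-v\|^2\Big\},\qquad x\in C,\ u\in\mathcal H,$$
for the optimal value of the proximal subproblem.

**Theorem 3.3.** *Let $g:\mathcal H\to\mathcal H$ be a given contraction. For $f\in\mathcal P(C)$, let $p$ be the fixed point of $P_{S_f}\circ g$.*

(i) *There is a rule that determines points $u_{n,m}$ from the values $f(y_i,y_j)$, $i\le n$, $j\le m$, such that $\lim_n\lim_mu_{n,m}=p$ in norm for every $f\in\mathcal P(C)$.*

(ii) *There is a procedure that uses finitely many values of $f$ and $\psi$ per output and satisfies $u_n\to p$ for every $f\in\mathcal P(C)$.*

*Proof.* Let $D=\operatorname{diam}C$, and let $\xi<1$ be the contraction constant of $g$.

(i) Let $\Theta_{n,m}(x)$ be the first nearest point to $x$ in $\{y_1,\dots,y_m\}\cap M_n$, or $y_1$ if this set is empty. Suppose that $x^m\to x$. By the density assertion of Lemma 2.3, $\Theta_{n,m}(x^m)$ is a minimizing sequence for the distance from $x$ to $M_n$. It therefore converges to $P_{M_n}x$.

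Put $u_{n,m}=(\Theta_{n,m}\circ g)^n(y_1)$. Then $\lim_mu_{n,m}=(P_{M_n}\circ g)^n(y_1)$. This point is within $\xi^nD$ of the fixed point of $P_{M_n}\circ g$. Lemmas 2.2 and 2.3 complete the proof.

(ii) Let $(q_j)$ be dense in $\mathcal H$, and let $w_{ij}$ be the minimizer in $\psi(y_i,q_j)$. By strong convexity, the affine function
$$\kappa_{ij}(z)=\psi(y_i,q_j)-\tfrac12\|q_j-z\|^2+\tfrac12\|z-w_{ij}\|^2$$
satisfies $\kappa_{ij}(z)\le\rho f(y_i,z)$ on $C$.

At stage $n$, for each $i,j\le n$, search for a point $y_k$ whose objective value is at most $\psi(y_i,q_j)+1/(2n^2)$. The search ends by continuity and density. By strong convexity, $\|y_k-w_{ij}\|\le1/n$. Replacing $w_{ij}$ by $y_k$ gives a known affine function $\kappa^n_{ij}$ with $|\kappa^n_{ij}-\kappa_{ij}|\le D/n$ on $C$. Put $K_0=C$ and
$$K_n=\{z\in K_{n-1}:\ \kappa_{ij}^n(z)\le D/n\ \text{ for } i,j\le n\}.$$
By (a1), each $K_n$ contains $S_f$. Output the fixed point $u_n$ of $P_{K_n}\circ g$.

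If $z\in\bigcap K_n$, then $\kappa_{ij}(z)\le0$ for all $i,j$. Since $\psi(y_i,\cdot)$ is continuous, it follows that $\psi(y_i,u)\le\frac12\|u-z\|^2$ for every $u\in\mathcal H$. Take $u=z+\rho\omega$, where $\omega$ is a subgradient of $f(y_i,\cdot)$ at $z$. The minimizer is then $z$ itself, so $f(y_i,z)\le0$. Lemma 2.3 gives $\bigcap K_n=S_f$, and Lemma 2.2 gives $u_n\to p$. ∎

In the language of [4, 10], Theorems 3.2 and 3.3(i) say that for noncompact $C$ the problem has solvability complexity index exactly two. This holds in the norm topology and in the weak topology alike.

For uniquely solvable problems, the missing information is a single real number.

**Theorem 3.4.**

(i) *Let $\mathcal K\subset\mathcal P(C)$ be any class of uniquely solvable problems. Some deterministic finite-dimensional method converges strongly to $u^*$ throughout $\mathcal K$ if and only if some such method produces numbers $d_n\to\|u^*\|$ throughout $\mathcal K$.*

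(ii) *Let $C$ be the closed ball of radius $R$ about $0$. Over all families of $m$ deterministic finite-dimensional methods, with outputs $u_n^{(1)},\dots,u_n^{(m)}$,*
$$\min_{\text{families}}\ \sup_{f\in\mathcal P(C)}\ \min_{i\le m}\ \limsup_{n\to\infty}\operatorname{dist}(u_n^{(i)},S_f)=\frac R{2\sqrt m}.$$

*Proof.* (i) Necessity is clear. Conversely, take $w_n\rightharpoonup u^*$ from Remark 3.1. Let $N_n$ be the largest $N\le n$ with $\|\Pi_Nw_n\|\le d_n+1/N$, or $1$ if there is none. Every fixed $N$ satisfies this inequality for large $n$, so $N_n\to\infty$. Hence $\Pi_{N_n}w_n\rightharpoonup u^*$ and $\limsup\|\Pi_{N_n}w_n\|\le\|u^*\|$. These two facts give strong convergence.

(ii) Put $r_i=R\sqrt{i/m}$. Method $i$ takes the first $y_j\in M_n$ with $\|y_j\|\le r_i+1/n$, calls it $w_n$, and outputs $\Phi_{R/\sqrt m}(w_n)$. While it searches, it repeats its latest output, initially $0$.

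Choose $i$ with $r_{i-1}\le\operatorname{dist}(0,S_f)\le r_i$. For this $i$ all searches end. Along any subsequence with $w_n\rightharpoonup u$, we have $u\in S_f$ and
$$\limsup\|w_n-u\|^2\le r_i^2-\|u\|^2\le R^2/m.$$
Lemma 2.4 gives the upper bound.

For the lower bound, note that $\mu(C)=R$. Simulate all $m$ methods in each round, using vectors $z_k=R\hat z_k$. Maintain one decoy of height $t=\sqrt{(1-\eta)/m}$ for each method. Cancel and replace the decoy $j$ of method $i$ whenever $z_j^*(u_n^{(i)})\ge t/2$.

The point $a$ of Lemma 3.1 satisfies $\|a\|^2\le R^2(mt^2+\eta)=R^2$. So $f\in\mathcal Q_+(C)$ and $u^*=a$. A cancelled decoy has $z_j^*(u^*)=0$, and a permanent one has $z_j^*(u^*)=t$. Since $\|z_j^*\|=1/R$, every method satisfies $\|u_n^{(i)}-u^*\|\ge Rt/2$ infinitely often. Let $\eta\to0$. ∎

## 4. Applications

We first consider three familiar cases of (EP). In each, only the stated scalar data are available.

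**(b1)** *Variational inequalities.* The map $\mathcal G:\mathcal H\to\mathcal H$ is pseudomonotone and Lipschitz continuous on $C$. We seek $u\in C$ with $\langle\mathcal G(u),v-u\rangle\ge0$ for all $v\in C$, and assume that one exists. The data are the numbers $\langle\mathcal G(x),y\rangle$.

**(b2)** *Fixed point problems.* The map $\mathcal T:\mathcal H\to\mathcal H$ is a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, with a fixed point in $C$. We seek such a point. The data are the numbers $\langle\mathcal T(x),y\rangle$.

**(b3)** *Convex minimization.* The function $\varphi:\mathcal H\to\mathbb R$ is convex and continuous. We seek a minimizer over $C$. The data are the values $\varphi(x)$.

**Corollary 4.1.** *In each of* (b1)–(b3)*, consider deterministic procedures that use finitely many data per output. The least asymptotic distance to the solution set that they can guarantee is $\mu(C)/2$. The lower bound holds for uniquely solvable problems in which, respectively, $\mathcal G$ is affine and monotone, $\mathcal T$ is affine and firmly nonexpansive, or $\varphi$ is quadratic.*

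*Proof.* For the upper bound, apply Theorem 3.1(i) to the bifunctions
$$\langle\mathcal G(u),v-u\rangle,\qquad\langle u-\mathcal Tu,v-u\rangle,\qquad\varphi(v)-\varphi(u).$$
All three belong to $\mathcal P(C)$. In (b2), a fixed point $a\in C$ satisfies $\langle u-\mathcal Tu,u-a\rangle\ge\frac{1-\kappa}2\|u-\mathcal Tu\|^2$ for every $u$. Hence $S_f=\operatorname{Fix}(\mathcal T)\cap C$.

For the lower bound, take $f\in\mathcal Q_+(C)$ and put
$$\mathcal G(x)=Ax-b,\qquad\mathcal T=I-\mathcal G,\qquad\varphi(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle.$$
Each of the three problems has the unique solution $u^*$, and $\mathcal T$ is firmly nonexpansive because $0\le A\le I$. Moreover, $\langle\mathcal G(x),y\rangle=f(x,x+y)$ and $\varphi(x)=f(x/2,3x/2)$. So every procedure in question is a finite-dimensional method, and Theorem 3.1(ii) applies. ∎

Next we discretize (1.1). At iteration $n$, choose a finite-dimensional subspace $E_n$ that contains $u_n$ and meets $C$. Replace $f$ by its restriction to $E_n\times E_n$, and solve both subproblems within $E_n$.

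**Corollary 4.2.** *Let $C$ be noncompact and $\eta\in(0,1)$. Let the subspaces, step sizes, weights $\chi_n$ and contractions in the discretized scheme be selected by any deterministic rule from the restrictions seen so far. Then there is $f\in\mathcal Q_+(C)$ for which*
$$\limsup\|u_n-u^*\|\ge(1-\eta)\mu(C)/2.$$

*Proof.* The discretized scheme is a finite-dimensional method, so Theorem 3.1(ii) applies. ∎

**Remark 4.1.** For the same $f$, the exact scheme (1.1) converges strongly by [17, Theorem 3.1]. The failure is not caused by inconsistent discretization. Since $A$ is compact, $\Pi_nA\Pi_n\to A$ in operator norm, and also $\Pi_nb\to b$. What the method lacks is a bound on these errors.

## 5. Illustrations

**Example 5.1.** Table 1 lists the value of (1.2) for several constraint sets. In the first four rows, $C$ lies in a ball of radius $\mu(C)$. The reverse inequality follows from Lemma 2.1, using orthonormal sequences or, in the third row, the functions $(1+r_k)/2$ with $r_k$ the Rademacher functions. The last set is compact.

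**Table 1.** Best asymptotic error that a finite-dimensional method can guarantee.

| Constraint set | $\mu(C)$ | Error |
|---|---|---|
| Unit ball of $L^2([0,1])$, as in [17, Example 5.3] | $1$ | $1/2$ |
| Ball of radius $3$ in $\ell^2$, as in [17, Example 5.4] | $3$ | $3/2$ |
| $\{u\in L^2([0,1]):0\le u\le1\}$ | $1/2$ | $1/4$ |
| $\{u\in\ell^2:u_k\ge0,\ \sum u_k\le1\}$ | $1$ | $1/2$ |
| $\{u\in\ell^2:0\le u_k\le1/k\}$ | $0$ | $0$ |

These are worst cases over $\mathcal P(C)$. They do not contradict the experiments of [17], which concern particular bifunctions.

**Example 5.2.** The following problem, of the type found by Seidman [18], shows a cancellation explicitly. On the unit ball of $\ell^2$, minimize
$$\varphi(u)=\frac12\sum_{j\ge1}8^{-j-1}\Big[\big(u_{2j-1}+2^ju_{2j}-\tfrac12\big)^2+\big(u_{2j}-2^{-j-1}\big)^2\Big].$$
The unique solution is $u^*=\sum_j2^{-j-1}e_{2j}$. Let $u^{(n)}$ be the minimizer on the first $n$ coordinates. Then $u^{(2J)}=\Pi_{2J}u^*$ and $u^{(2J-1)}=\Pi_{2J-2}u^*+\frac12e_{2J-1}$. Hence
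$$\|u^{(2J)}-u^*\|^2=\frac{4^{-J}}{12},\qquad\|u^{(2J-1)}-u^*\|^2=\frac14+\frac{4^{-J}}3.$$
Each odd coordinate is a decoy, and the next coordinate cancels it. Here one could simply skip the odd dimensions. The construction of Section 3 removes every such remedy by placing the cancelling direction outside all that the method has seen.

## 6. Conclusion

For pseudomonotone Lipschitz-type equilibrium problems on a bounded set, strong convergence theorems do not pass to finite-dimensional implementations without further information, unless the set is compact. The unavoidable worst-case asymptotic error is exactly $\mu(C)/2$, and no choice of viscosity term, adaptive subspaces or random bits lowers it. A second limit, or access to the optimal values of the subproblems, restores strong convergence. Our randomized model uses coin tosses. We have not treated exact evaluations at points drawn from continuous distributions.
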